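# The Optimal Number of Questions in Q&A Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Q&A label learning, a classifier is trained from an annotator's answers to questions about labels. We determine, up to logarithmic factors, how many questions an optimal question generator needs in the realizable setting when follow-up questions are permitted. The result holds for every hypothesis class, every family of admissible questions, and every accuracy $\varepsilon\le1/40$. It is expressed by one combinatorial quantity, the confusion dimension.

For one question per instance, the best known general bounds are $\Omega(D/\varepsilon)$ and $\widetilde O(D^2/\varepsilon)$, where $D$ is the query dimension of Hutton, Melrod, and Shao. We show that both are attained, up to logarithmic factors, by two classes with the same local structure. With follow-up questions, $\widetilde O(D/\varepsilon)$ questions always suffice. For which-one-type and is-in-type questions, the extra cost relative to ordinary labels is an additive term that depends on $\varepsilon$ only through logarithms.

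## 1 Introduction

Supervised learning usually requires an annotator to name the class of each instance. When there are many classes, it can be much easier to answer a question such as "Is this instance in one of these three classes?" Kawamoto and Uchida (2023) formalized this as Q&A labeling. Their question generator asks one uniformly random question about each instance, and they proved that learning from the answers is consistent. They left the optimization of the questions for future work.

A good question depends on the hypothesis class, on the questions that the annotator can answer, and on the earlier answers. Hanneke et al. (2026a) determined the optimal cost, up to logarithms, when each instance receives one question of the form "Is the label $y$?" Hutton et al. (2026) considered one question from an arbitrary family of yes/no questions. They introduced the query dimension $D_{\mathcal Q}$ and proved bounds of $\Omega(D_{\mathcal Q}/\varepsilon)$ and $\widetilde O(D_{\mathcal Q}^2/\varepsilon)$. For general question families, the optimal cost was therefore known only up to a quadratic gap.

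In this paper, we let the question generator return to an instance, and we count every question that it asks. We obtain three results.

1. **A characterization.** For every hypothesis class and question family, the optimal number of questions equals the confusion dimension $\Delta(\varepsilon)$ up to logarithmic factors. It is attained with essentially no more instances than learning from ordinary labels requires (Theorem 1).
2. **A linear bound.** With follow-up questions, $\widetilde O(D_{\mathcal Q}/\varepsilon)$ instances and questions always suffice (Theorem 2).
3. **A quadratic lower bound.** With one question per instance, $\widetilde\Omega(D_{\mathcal Q}^2/\varepsilon)$ instances can be necessary. No parameter built from the same local structures as $D_{\mathcal Q}$ can narrow the gap by more than logarithmic factors (Theorem 3).

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 defines the labeling procedure and the confusion dimension. Section 5 states the main results, and Section 6 applies them to the two question types of Kawamoto and Uchida. Section 7 concludes. All proofs are in the appendices.

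## 2 Related Work

In learning from partial labels (Cour et al., 2011) and complementary labels (Ishida et al., 2017), the learner does not control the information it receives. The same is true when questions are drawn from a fixed distribution (Kawamoto and Uchida, 2023; Su et al., 2026). Hu et al. (2019) proposed choosing both the instance and the question, with follow-up questions allowed, and evaluated this experimentally. We analyze that protocol. Cabannes et al. (2022) used label-subset questions to form stochastic gradients.

One singleton question per instance is known as bandit feedback (Daniely et al., 2011; Erez et al., 2024). Hanneke et al. (2026a) characterized its realizable sample complexity by the bandit DS dimension, using a cascade of increasingly short label lists. Hutton et al. (2026) extended this dimension to general families. They obtained a linear bound when every set of candidate labels admits a balanced question.

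When the question is "What is the label?", our protocol is pool-based active learning. General upper bounds for query learning use the extended teaching dimension (Hegedüs, 1995; Hanneke, 2007), the splitting index (Dasgupta, 2005), or the star number (Hanneke and Yang, 2015). They can exceed the corresponding lower bounds by a factor of the dimension or the log-cardinality of the class.

Our proofs borrow several ideas: one-inclusion prediction (Haussler, Littlestone, and Warmuth, 1994), boosting (Schapire, 1990), information bounds for Bayesian prediction (Haussler, Kearns, and Schapire, 1994), the splitting of pairs (Dasgupta, 2005), the reduction of correlation by conditioning (Raghavendra and Tan, 2012), and the cascade of Hanneke et al. (2026a).

The additional difficulty with general questions is that a label can be much cheaper to guess than to confirm. The labels passed along a cascade then contain undetected errors. Lemma 3 controls these errors without confirming the labels.

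## 3 Preliminary

### 3.1 Multiclass Classification

Let $\mathcal X$ be the set of instances, and let $\mathcal Y=[K]=\{1,\dots,K\}$. Let $\mathcal F\subseteq\mathcal Y^{\mathcal X}$ have Natarajan dimension $d$, where $1\le d<\infty$. An instance $X$ and the class $Z$ that the annotator has in mind follow an unknown distribution $P$. The risk is $R(f)=\Pr\{f(X)\ne Z\}$, and $P$ is *realizable* if $R(f)=0$ for some $f\in\mathcal F$. We make the usual measurability assumptions.

Put $\lambda=\log_2(2Kd/\varepsilon)$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide fixed powers of $\lambda$. All implicit constants are absolute.

The sets $\{(x,y):f(x)\ne y\}$, $f\in\mathcal F$, have VC dimension $O(d\log K)$ (Ben-David et al., 1995). This is the *graph dimension* of $\mathcal F$. Let $\widehat R$ be the empirical risk on $N=\lceil Cd\eta^{-1}\log^2(2Kd/\eta)\rceil$ samples, where $C$ is a large constant. The relative deviation inequality (Anthony and Bartlett, 1999) gives, with probability at least $1-\eta$,
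$$R(f)\le2\widehat R(f)+\eta\qquad\text{for all }f\in\mathcal F.\tag{1}$$

### 3.2 Questions and Plans

A *question* is a map $q$ from $\mathcal Y$ to a set of answers. It *separates* $y$ and $y'$ if $q(y)\ne q(y')$. We fix a family $\mathcal Q$ that separates every two labels. This loses nothing: inseparable labels can be identified unless $\mathcal F$ takes both at one instance, in which case learning is impossible.

A *plan* $T$ is a finite decision tree with a question at each internal node and a label at each leaf. When the answers come from the label $y$, the plan outputs $T(y)$ after asking $|T|(y)$ questions.

### 3.3 Query Dimension

For a sequence $S=(x_1,\dots,x_n)$, with repetitions allowed, let $\mathcal F|_S\subseteq\mathcal Y^n$ be the restriction of $\mathcal F$ to $S$. A *line* of $W\subseteq\mathcal Y^n$ in direction $i$ is a maximal nonempty subset whose members agree outside coordinate $i$. We identify subsets of a line with their labels in that coordinate.

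For $C\subseteq\mathcal Y$ with $|C|\ge2$, Hutton et al. (2026) define
$$\rho(C)=\min_T\ \operatorname{depth}(T)\,\frac{|C|-1}{\operatorname{cells}(T,C)-1},$$
where $\operatorname{cells}(T,C)\ge2$ is the number of leaves reached by labels in $C$. Thus $1\le\rho(C)<K$. For a singleton, $\rho(C)=0$. We use the same definition when questions have more than two answers.

A *witness* is a nonempty set $W\subseteq\mathcal F|_S$. The cost of direction $i$ is the minimum of $\rho$ over the lines of $W$ in that direction. The *query dimension* $D_{\mathcal Q}$ is the supremum, over witnesses, of the sum of these costs. Replacing $\rho(C)$ by $|C|-1$ gives the *bandit DS dimension* $\mathrm{BDS}$.

## 4 Formulation of Adaptive Q&A Labeling

### 4.1 Procedure

**Step 1: Drawing instances.** Pairs $(X_i,Z_i)$, $i\le N$, are drawn independently from $P$. The learner sees only the instances.

**Step 2: Asking questions.** The learner repeatedly chooses $i\in[N]$ and $q\in\mathcal Q$, and receives $q(Z_i)$. Its choices may be randomized and may depend on earlier answers.

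**Step 3: Returning a classifier.** The learner returns $\hat f:\mathcal X\to\mathcal Y$.

The learner *succeeds* on $P$ if $R(\hat f)\le\varepsilon$ with probability at least $7/8$. We consider two costs of succeeding on every realizable $P$.

- $M(\varepsilon)$ is the least sufficient number of questions, with any finite $N$.
- $m_\nu(\varepsilon)$ is the least $m$ such that $m$ draws and $m$ questions suffice, with at most $\nu$ questions about each draw.

Hutton et al. study $\nu=1$ with the draws handled in order of arrival. Our results for $m_1$ hold with or without that restriction.

### 4.2 Confusion Dimension

A *block* in direction $i$ is a pair $(A,B)$ of disjoint nonempty subsets of one line of $\mathcal F|_S$ in direction $i$. For $c\ge1$, the block is *$c$-confusable* if every question separates at most $|A||B|/c$ of the pairs in $A\times B$.

**Definition 1.** A *pattern* on $S=(x_1,\dots,x_n)$ consists of a number $c\ge1$ and a nonempty family of $c$-confusable blocks. All blocks have the same sizes $|A|=a$ and $|B|=b$, and blocks in the same direction are pairwise disjoint.

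Let $E$ be the number of blocks, and let $\mathcal A$ and $\mathcal B$ be the unions of their first and second members. Put
$$r=\frac{Ea}{|\mathcal A|},\qquad s=\frac{Eb}{|\mathcal B|}.$$
The pattern has *size* $rc$ and *margin* $\min\{r,s\}/n$. The *confusion dimension* $\Delta(\varepsilon)$ is the supremum of the sizes of patterns with margin at least $\varepsilon$.

On average, a labeling in $\mathcal A$ has $r$ instances at which about $c$ questions are needed to exclude the alternatives. The margin measures the risk of leaving those alternatives unresolved.

For example, take a Natarajan-shattered set of size $d$, and let the blocks be the edges of its cube, directed from even to odd vertices. Then $r=s=d$. The same cube is a witness of total cost $d$, so
$$d\le\Delta(1)\le\Delta(\varepsilon),\qquad d\le D_{\mathcal Q}.\tag{2}$$

### 4.3 Local Achievability

The proofs pass through an easier problem, in which the true labels of all other instances are known when an instance is questioned.

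**Definition 2.** A *local scheme* for $S$ is a random choice of plans $T_{i,u}$, for $i\in[n]$ and $u\in\mathcal Y^{[n]\setminus\{i\}}$. The pair $(D,\varepsilon)$ is *locally achievable* if every finite sequence $S$ has a local scheme such that, for every $v\in\mathcal F|_S$,
$$\mathbb E\sum_{i=1}^n|T_{i,v_{-i}}|(v_i)\le D,\qquad \sum_{i=1}^n\Pr\{T_{i,v_{-i}}(v_i)\ne v_i\}\le\varepsilon n.$$

## 5 Analysis

### 5.1 Q&A Labeling with Follow-up Questions

Every learner gives a local scheme, and patterns and witnesses obstruct such schemes.

**Lemma 1.**

(a) If a learner has expected risk at most $\varepsilon$ and asks at most $D$ questions in expectation on every realizable $P$, then $(D,\varepsilon)$ is locally achievable. For $\varepsilon\le1/40$, the pair $(O(M(\varepsilon)\log(1/\varepsilon)),\,5\varepsilon)$ is locally achievable.

(b) If $(D,\varepsilon/8)$ is locally achievable, then $\Delta(\varepsilon)\le12D$.

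(c) If $(D,1/8)$ is locally achievable, then $D_{\mathcal Q}=O(D\log K)$.

Conversely, patterns are the only obstruction, up to logarithms.

**Lemma 2.** For $0<\varepsilon\le1$, the pair $(L\Delta(\varepsilon),L\varepsilon)$ is locally achievable for some $1\le L=O(\lambda^8)$.

The central step removes the access to true labels. It also lowers the error at a proportional cost.

**Lemma 3.** Let $0<\eta\le\varepsilon\le1/8$, and let $(D,\varepsilon)$ be locally achievable. There is a learner that draws $\widetilde O(d/\eta)$ instances and has the following guarantee. Whenever $\inf_{f\in\mathcal F}R(f)\le\eta$, it asks $\widetilde O(D\varepsilon/\eta)$ questions in expectation and has expected risk $O(\eta)$. Here $\lambda$ is evaluated at $\eta$.

The last lemma compares different margins and connects patterns with witnesses.

**Lemma 4.** For $0<\varepsilon\le1$, we have $\Delta(\varepsilon)=O(\varepsilon^{-2}\log K)\cdot\min\{\Delta(1/4),D_{\mathcal Q}\}$.

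These lemmas give the two positive results.

**Theorem 1.** For every $\mathcal F$, every $\mathcal Q$, and every $0<\varepsilon\le1/40$,
$$M(\varepsilon)=\widetilde\Theta(\Delta(\varepsilon)).$$
The upper bound is attained with $\widetilde O(d/\varepsilon)$ instances. The same learner succeeds on every $P$ with $\inf_{f\in\mathcal F}R(f)\le c_0\varepsilon$, where $c_0>0$ is an absolute constant.

**Theorem 2.** Under the same conditions,
$$\Omega\!\left(\frac{D_{\mathcal Q}}{\log K}\right)\le M(\varepsilon)\le m_\infty(\varepsilon)\le\widetilde O\!\left(\frac{D_{\mathcal Q}}{\varepsilon}\right).$$

When $d\ge2$, even ordinary labels require $\Omega(d/\varepsilon)$ instances. Theorem 1 then optimizes the numbers of instances and questions simultaneously. Theorem 2 shows that the query dimension characterizes the number of questions at constant accuracy.

### 5.2 Q&A Labeling with One Question per Instance

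The learner of Theorem 2 can be run with one question per draw on average. The next theorem shows that the questions may have to be distributed very unevenly.

**Theorem 3.** Let $D$ be a sufficiently large power of two.

(i) There are a family of yes/no questions on $K=D^9$ labels and two classes $\mathcal F_0,\mathcal F_1$ with the following properties. The classes have the same restrictions, as sets of label vectors, apart from restrictions in which every line is a singleton. Their common query dimension satisfies $D\le D_{\mathcal Q}=O(D\log D)$. For every $0<\varepsilon\le1/40$,
$$m_1(\varepsilon)=O\!\left(\frac{D\log D}{\varepsilon}\right)\ \text{for }\mathcal F_0,\qquad m_1(\varepsilon)=\Omega\!\left(\frac{D^2}{\varepsilon}\right)\ \text{for }\mathcal F_1.$$

(ii) There are a class and a family of yes/no questions with $\log K=O(\log^2D)$ and $D\le D_{\mathcal Q}=O(D\log^2D)$ such that $m_{D/8}(1/40)=\Omega(D^2)$.

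The classes in (i) have the same witnesses of positive cost and the same patterns. Hence no other way of assigning costs to those objects can characterize $m_1$. By (ii), the cost can remain quadratic until the number of questions allowed on one instance is nearly linear in $D_{\mathcal Q}$.

## 6 Application to Which-one-type and Is-in-type Labeling

Kawamoto and Uchida use question class sets $Q\subset\mathcal Y$ of a fixed size $I$. The is-in-type reveals whether $Z\in Q$. The which-one-type also reveals $Z$ when $Z\in Q$. For the is-in-type, the sizes $I$ and $K-I$ are equivalent.

Let $M_{\rm ord}(\varepsilon)$ be the value of $M(\varepsilon)$ when one question returns the ordinary label.

**Corollary 1.** Consider the which-one-type with $1\le I<K$, or the is-in-type with $1\le I\le K/2$. For every $\mathcal F$ and every $0<\varepsilon\le1/40$,
$$M(\varepsilon)=\widetilde\Theta\!\left(M_{\rm ord}(\varepsilon)+\frac{\mathrm{BDS}}I\right).$$
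In particular, $m_\infty(\varepsilon)=\widetilde O(d/\varepsilon+Kd/I)$.

The proof also shows that $D_{\mathcal Q}\ge\mathrm{BDS}/I$. With one is-in-type question per instance, the lower bound of Hutton et al. is therefore $\Omega(\mathrm{BDS}/(I\varepsilon))$ under their non-triviality condition. Follow-up questions remove the factor $1/\varepsilon$ from this term.

## 7 Conclusion

We characterized the number of questions needed for Q&A label learning with follow-up questions, for arbitrary hypothesis classes and question families. We also showed that the quadratic dependence on the query dimension is unavoidable with one question per instance and disappears when follow-up questions are allowed.

The results concern the number of questions and do not give efficient algorithms. The powers of the logarithms are large and have not been optimized. Two problems remain open: a characterization when the best risk is much larger than $\varepsilon$, and a characterization of $m_1$ for each class. By Theorem 3, the latter needs a different kind of parameter.

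## Appendix A: Q&A Labeling with Follow-up Questions

When applying the minimax theorem, we omit questions whose answers are determined by earlier answers about the same instance. This leaves finitely many deterministic strategies, each asking fewer than $K$ questions per instance.

### Proof of Lemma 1

**(a)** Run the learner on instances $x_j$ with $j$ uniform in $[n]$. Fix the drawn indices and the learner's coins. The plan $T_{i,u}$ simulates this run. It answers questions about draws of index $j\ne i$ from $u_j$, asks the questions about draws of index $i$, and outputs $\hat f(x_i)$.

For $v\in\mathcal F|_S$, all $n$ simulations reproduce the same run. Their costs add up to the number of questions, and their errors add up to $nR(\hat f)$. Taking expectations proves the first claim.

For the second claim, take the plurality vote of $t=O(\log(1/\varepsilon))$ independent runs of a successful learner. With probability at least $1-\varepsilon$, at least $3t/4$ runs have risk at most $\varepsilon$. Wherever the vote is wrong, at least $t/4$ of these runs are wrong, so the vote has risk at most $4\varepsilon$. Its expected risk is at most $5\varepsilon$.

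**(b)** Let $(A,B)$ be $c$-confusable. For any question, the answer distributions $p_A,p_B$ satisfy $\sum_o p_A(o)p_B(o)\ge1-1/c$. Hence
$$\max_o p_A(o)\ge1-1/c,\qquad\max_o p_B(o)\ge1-1/c.\tag{3}$$
When $c\ge8$, the two majority answers coincide.

For a plan, let $\alpha$ be its mean cost on $A$, and let $e_A,e_B$ be its error rates on $A,B$. We claim that $\alpha\ge c/8$ or $e_A+e_B\ge3/4$.

If $c<8$, then either the plan asks a question and $\alpha\ge1$, or it is a leaf and $e_A+e_B\ge1$. If $c\ge8$, follow the majority answers for at most $\lfloor c/4\rfloor$ questions. At least three quarters of each of $A$ and $B$ follow this path. If it reaches a leaf, the leaf label lies outside $A$ or outside $B$, so $e_A+e_B\ge3/4$. Otherwise $\alpha\ge3c/16$. This proves the claim, and therefore
$$8\alpha/c+\tfrac43(e_A+e_B)\ge1.$$

Average this over the local scheme and over the blocks of a pattern of margin at least $\varepsilon$. Since blocks in one direction are disjoint, the mean of $\alpha$ is at most $|\mathcal A|D/(Ea)=D/r$. Similarly, the means of $e_A$ and $e_B$ are at most $\varepsilon n/(8r)\le1/8$ and $\varepsilon n/(8s)\le1/8$. Thus $rc\le12D$.

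**(c)** Group the directions of a witness with positive cost into dyadic cost ranges. One group, consisting of $n$ directions with costs in $[c,2c)$, carries an $\Omega(1/\log K)$ fraction of the total cost. Fix the other coordinates to those of one vector, and choose $v$ uniformly from the remaining set. The lines in the chosen directions are unchanged, and $v_i$ is uniform on its line given $v_{-i}$.

Consider a plan of mean cost $\alpha$ on such a line $C$. By the definition of $\rho$, at most $1+(|C|-1)/8\le5|C|/8$ labels are correctly identified within $c/8$ questions. At most a fraction $8\alpha/c$ receive more questions. The error rate is therefore at least $3/8-8\alpha/c$. Averaging gives $1/8\ge3/8-8D/(nc)$, so $nc\le32D$. ∎

A learner can identify all $N$ labels with at most $NK$ questions. Thus (1) and Lemma 1 imply $\log\Delta(\varepsilon)=O(\lambda)$.

### Proof of Lemma 2

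Fix $S$ of length $n$. Write $\Delta=\Delta(\varepsilon)$, $\Lambda=\Delta/\varepsilon$, and $t=\Lambda/n$. Charge $1$ for each question and $t$ for each error, summed over all $n$ coordinates.

It suffices to find, for every prior on $\mathcal F|_S$, a deterministic scheme with expected charge at most $L\Delta$. The minimax theorem then gives a random scheme with this bound for every $v$. Its expected number of errors is at most $L\Delta/t=L\varepsilon n$.

Discard vectors of prior probability zero, and round the other probabilities up to powers of two. The resulting weights $w$ have total at most $2$. For a block, let $1/c(A,B)$ be the largest fraction of the product weight on $A\times B$ that one question separates. Define
$$\operatorname{val}(A,B)=\min\{c(A,B)w(A),\ t\,w(A),\ t\,w(B)\}.$$

**Step 1: A bound for disjoint blocks.** We show that every family of blocks that are disjoint in each direction has total value $O(\lambda^7\Delta)$.

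Put $\kappa=\log_2K+2$. Elements of $A$ lighter than $w(A)/(2K)$ carry at most half of $w(A)$, and the others have at most $\kappa$ distinct weights. So $A$ has a subset of weight at least $w(A)/(4\kappa)$ on which $w$ is constant and whose cardinality is a power of two. Replace $A$ and $B$ by such subsets. This lowers $c(A,B)$ by a factor of at most $16\kappa^2$. Round its new value, which lies in $[1,K^2]$, down to a power of two $c$. The value of the block, computed with $c$, has fallen by a factor $O(\kappa^3)$.

A block in which $w(A)$ and $w(B)$ differ by more than a factor $\Lambda$ has value at most $w(A\cup B)/n$. Such blocks contribute at most $2$ in total.

Classify the other blocks by $|A|$, $|B|$, $c$, and the ratio between the element weights in $A$ and in $B$. There are $O(\kappa^3\log(2K\Lambda))$ types. Within one type, the blocks whose first member has element weight $2^{-j}$ form a pattern. Its total value is
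$$\min\{c\,r_jw(\mathcal A_j),\ t\,r_jw(\mathcal A_j),\ t\,s_jw(\mathcal B_j)\}.$$
If its margin is at least $\varepsilon$, then $cr_j\le\Delta$. Otherwise $t\min\{r_j,s_j\}<\Delta$. In both cases its value is at most $\Delta(w(\mathcal A_j)+w(\mathcal B_j))$.

The sets $\mathcal A_j$ are pairwise disjoint, as are the sets $\mathcal B_j$. Each type therefore contributes at most $4\Delta$, which proves the bound.

**Step 2: A plan on each line.** The plan proceeds in phases. For a set $V$ of surviving candidates, let $e(V)=w(V)-\max_{v\in V}w(v)$. This is the weight of the errors made by guessing a heaviest element, and it is monotone in $V$. Stop if $|V|\le1$.

Otherwise split $V=A\cup B$ with $w(A)\ge w(B)$. If one element has at least half of the weight, let $A$ consist of that element. If not, choose a split with $w(B)\ge w(V)/4$. In both cases, $w(V)\le2w(A)$ and $e(V)\le4w(B)$.

The phase continues while the surviving parts satisfy $w(A')>w(A)/2$ and $w(B')>w(B)/2$. At each step it asks a question separating a $1/c(A',B')$ fraction of $A'\times B'$.

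At most one answer retains more than half of $w(A)$, so the question nodes of the phase form a path. Along this path, $w(A')w(B')$ is multiplied by at most $1-1/c(A',B')$ at each step and stays above a quarter of its initial value. Let $(A^*,B^*)$ maximize $c(A',B')$ on the path, with maximum $c^*$. The phase asks at most $1+c^*\ln4\le3c^*$ questions.

The questions of this phase have total charge at most $3c^*w(V)\le12c^*w(A^*)$. Stopping at $V$ instead has charge
$$t\,e(V)\le8t\min\{w(A^*),w(B^*)\}.$$
Take whichever action has the smaller of these two bounds. The charge is at most $12\operatorname{val}(A^*,B^*)$.

If the phase is executed, each set $V'$ at which it ends has $w(V')\le\frac78w(V)$ or $e(V')\le\frac12e(V)$. Start a new phase at each such set. After $p$ phases on a line of weight $w_0$, every surviving set satisfies
$$e(V)^2\le e(V)w(V)\le(7/8)^pw_0^2.$$
There are at most $K$ such sets. For a suitable $p=O(\log(2K\Lambda))$, stopping at all of them costs at most $w_0/n$. These final charges sum to at most $2$ over all lines.

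For each phase number, the blocks $(A^*,B^*)$ are disjoint in each direction. Step 1 now bounds the total charge by $O(p\lambda^7\Delta)=O(\lambda^8\Delta)$. ∎

### Proof of Lemma 3

Take $N$ as in (1), and identify the drawn instances with $[N]$. By (2) and Lemma 1(b), $d\le12D$. We may assume $D\ge1$. We may also assume $D\le NK$, since otherwise we can identify every label.

We repeatedly *merge* plans $T_1,\dots,T_k$. The merged plan runs all of them. While two distinct outputs remain, it asks a question separating them and discards one that contradicts the answer. It is correct on $y$ whenever some $T_j$ is correct on $y$, and its cost on $y$ is at most
$$\sum_j|T_j|(y)+\#\{j:T_j(y)\ne y\}.\tag{4}$$

**Step 1: A Bayesian problem.** Suppose first that $(v,z)$ has a known prior. Here $v$ is a labeling of $[N]$ by $\mathcal F$, and the annotator's labeling $z$ differs from $v$ in at most $4\eta N$ places.

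A *labeler* $F$ assigns a plan $F_x$ to each $x\in[N]$. For an independent uniform $X\in[N]$, define
$$e(F)=1-\Pr\{v_X=z_X=F_X(z_X)\},\qquad\operatorname{cost}(F)=\mathbb E|F_X|(z_X).$$
These quantities also average over the prior and over $F$. Put
$$J=\lceil\log_2(D/\varepsilon)\rceil,\qquad\gamma=\eta/J,\qquad\tau=\lceil\log_2(1/\gamma)\rceil,$$
$$c_n=2\tau(D/n+\varepsilon),\qquad t_n=\lceil c_n/\gamma\rceil\le2c_n/\gamma.$$
Both $J$ and $\tau$ are $O(\lambda)$. We construct labelers $F^0,\dots,F^J$ with
$$e(F^j)=O(\eta),\qquad\operatorname{cost}(F^j)=O(J^2c_{2^j}).\tag{5}$$

**Step 2: An ideal labeler.** Fix $n\ge1$. Using knowledge of $v$, we define labelers $G^1,\dots,G^\tau$ in succession. Let $B_s$ be the set of $x$ at which all earlier labelers are wrong on $v_x$, so that $B_1=[N]$. Put
$$P_s=(1-2\varepsilon)\operatorname{Unif}[N]+2\varepsilon\operatorname{Unif}(B_s),$$
using $[N]$ in place of $B_s$ if $B_s$ is empty.

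Fill $n-1$ slots with independent uniform points. Independently with probability $2\varepsilon$, replace each point by a uniform point of $B_s$. The slots now hold an i.i.d. sample from $P_s$.

To define $G^s_x$, insert $x$ at a uniformly random position $i\in[n]$ of this sample. Use the plan $T_{i,u}$ of the local scheme for the resulting sequence, where $u$ consists of the $v$-labels of the slots. The positions and the local schemes are sampled in advance, independently for each $s$. Denote this randomness by $\omega$.

If $x\sim P_s$, the full sequence is i.i.d. and independent of $i$. Given the earlier rounds, $G^s$ therefore has expected cost at most $D/n$ and expected error at most $\varepsilon$ under $P_s$. Under the uniform distribution, these are at most $2D/n$ and $2\varepsilon$. On $B_s$, the expected error is at most $1/2$. Hence $\mathbb E|B_{\tau+1}|\le\gamma N$.

Merge $G^1,\dots,G^\tau$, and cut every plan at depth $t_n$ with an arbitrary output. Call the result $G$. By (4) and Markov's inequality,
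$$\mathbb E|G_X|(v_X)\le c_n,\qquad\Pr\{G_X(v_X)\ne v_X\}\le2\gamma.\tag{6}$$
The labeler $G$ is determined by $\omega$ and by the points and true labels in the $\tau(n-1)$ slots.

When $n=1$ there are no slots, so the learner can construct $G$ itself. Let this be $F^0$. Then $e(F^0)\le4\eta+2\gamma$ and $\operatorname{cost}(F^0)\le c_1+4\eta t_1=O(Jc_1)$.

**Step 3: Sampling the missing information.** Let $n=2^j$ with $j\ge1$. Suppose that $F=F^{j-1}$ has been constructed, and write $e=e(F)=O(\eta)$.

The learner samples $\omega$ and the initial uniform points of all slots, and labels these points by running $F$. Let $O_0$ consist of $F$, $\omega$, these points, and the returned labels.

Define a random variable $\Sigma$ with one entry for each slot. The entry is blank if the slot was not replaced in Step 2 and its returned label agrees with $v$. Otherwise it records the final point in the slot and its $v$-label. The learner does not observe $\Sigma$, but $G$ is a function of $(O_0,\Sigma)$. We write it as $G^\Sigma$.

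An entry is nonblank with probability at most $2\varepsilon+e=O(\varepsilon)$, and it has at most $NK$ nonblank values. Its entropy is therefore $O(\varepsilon\lambda)$. With entropy measured in nats,
$$H(\Sigma)=O(\tau n\varepsilon\lambda).\tag{7}$$

Let $X_1,X_2,\dots$ be fresh uniform points, and put $Y_i=F_{X_i}(z_{X_i})$. Let $O_i$ consist of $O_0$ and the first $i$ pairs $(X_l,Y_l)$. The chain rule for mutual information gives
$$\sum_i I(\Sigma;X_i,Y_i\mid O_{i-1})\le H(\Sigma).$$
So there is a deterministic index $i\le1+H(\Sigma)/\gamma$ whose term is at most $\gamma$. The learner can compute this index from the prior. It labels $X_1,\dots,X_{i-1}$ using $F$. Write $O=O_{i-1}$ and $(X,Y)=(X_i,Y_i)$.

The learner now draws $\Sigma_1,\dots,\Sigma_J$ independently from the conditional law of $\Sigma$ given $O$. It defines $F^j$ by merging $G^{\Sigma_1},\dots,G^{\Sigma_J}$.

**Step 4: Error and cost of the new labeler.** Let $\Sigma_0$ be one more such draw. Compare the joint law of $(O,X,Y,\Sigma,\Sigma_1,\dots,\Sigma_J)$ with the law in which $\Sigma_0$ replaces $\Sigma$. Their Kullback–Leibler divergence is $I(\Sigma;X,Y\mid O)\le\gamma$. Their mass functions $p,p'$ therefore satisfy $\sum(\sqrt p-\sqrt{p'})^2\le\gamma$. By the triangle inequality, every $[0,1]$-valued function $\phi$ satisfies
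$$\mathbb E_p\phi\le2\mathbb E_{p'}\phi+2\gamma,\qquad\mathbb E_{p'}\phi\le2\mathbb E_p\phi+2\gamma.\tag{8}$$

Let $W$ be the indicator of $G^\Sigma_X(Y)\ne Y$, and define $W_l$ in the same way from $\Sigma_l$. The event $\{v_X=z_X=Y\}$ has probability $1-e$. By (6) and (8),
$$\mathbb EW\le e+2\gamma,\qquad\mathbb EW_1\le2e+6\gamma.$$
Given $(O,X,Y)$, the variables $W_0,\dots,W_J$ are i.i.d. with some mean $\theta$. Since $(1-\theta)\theta^J\le\theta/J$, inequality (8) gives
$$\Pr\{W=0,\ W_1=\dots=W_J=1\}\le\frac{2(2e+6\gamma)}J+2\gamma.$$

On $\{v_X=z_X=Y\}$, the merged plan can be wrong only if $W_1=\dots=W_J=1$. By (6), the part of this event on which $W=1$ has probability at most $2\gamma$. Therefore
$$e(F^j)\le e+2\gamma+\frac{4e+12\gamma}J+2\gamma\le\left(1+\frac4J\right)e+16\gamma.$$
Iterating at most $J$ times gives $e(F^j)\le\exp(4)\,(e(F^0)+16\eta)=O(\eta)$.

All plans being merged have depth at most $t_n$. Applying (8) to their cost divided by $t_n$ gives
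$$\begin{aligned}
\mathbb E|G^{\Sigma_1}_X|(z_X)&\le\mathbb E|G^{\Sigma_1}_X|(Y)+t_ne\\
&\le2\mathbb E|G^\Sigma_X|(Y)+2t_n\gamma+t_ne\\
&\le2c_n+3t_ne+2t_n\gamma=O(Jc_n).
\end{aligned}$$
The expected number of these plans that are wrong on $z_X$ is at most $J(\mathbb EW_1+e)=O(J\eta)=O(Jc_n)$. By (4), this proves (5).

**Step 5: The total number of questions.** Every scale satisfies $n\le2D/\varepsilon$, so $c_n=O(\tau D/n)$. By (7), the construction at scale $n$ labels at most
$$\tau n+H(\Sigma)/\gamma=\widetilde O(n\varepsilon/\eta)$$
uniform points. By (5), each costs $\widetilde O(D/n)$ questions in expectation. All scales together cost $\widetilde O(D\varepsilon/\eta)$.

Finally, run $F^J$ on all $N$ points to obtain a labeling $g$. Since $2^J\ge D/\varepsilon$ and $d\le12D$, this costs $\widetilde O(N\varepsilon)=\widetilde O(D\varepsilon/\eta)$. The expected normalized Hamming distance $\operatorname{dist}(g,z)$ is $O(\eta)$.

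**Step 6: Removing the prior.** The bounds on cost and distance do not depend on the prior. Apply the minimax theorem to the sum of these two quantities, each divided by its bound. This gives one randomized procedure satisfying twice each bound for every admissible pair $(v,z)$.

Return a classifier $\hat f\in\mathcal F$ closest to $g$ on the drawn instances. Choose $f^*\in\mathcal F$ with $R(f^*)\le2\eta$. By the Chernoff bound, $\widehat R(f^*)\le4\eta$ except with probability at most $\eta/(NK)$. The exceptional event adds at most one question and $\eta$ empirical risk in expectation. Moreover,
$$\widehat R(\hat f)\le\widehat R(f^*)+2\operatorname{dist}(g,z).$$
Inequality (1) now gives $\mathbb ER(\hat f)=O(\eta)$. ∎

### Proof of Lemma 4

An *$\ell$-pseudo-cube* is a nonempty finite set of vectors in which every line has more than $\ell$ elements. Its dimension is its number of coordinates. A $1$-pseudo-cube in a restriction of $\mathcal F$ has dimension at most the graph dimension (Daniely and Shalev-Shwartz, 2014), which is $O(d\log K)$.

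The first inequality below is due to Hanneke et al. (2026b), and the second to Pabbaraju (2026). We include their polynomial argument for completeness.

**Lemma 5.** Let $W\subseteq[b]^m$ and $1\le\ell<b$. Suppose that no projection of $W$ onto more than $k$ coordinates contains an $\ell$-pseudo-cube. Then
$$|W|\le\sum_{j\le k}\binom mj(b-\ell)^j\ell^{m-j},\qquad\sum_{\text{lines }C}(|C|-\ell)_+\le k|W|.$$

*Proof.* Consider monomials with all exponents below $b$. Call a variable *high* if its exponent is at least $\ell$.

If $|T|>k$, every nonempty subset of $W|_T$ has a line with at most $\ell$ elements. To interpolate a function on that subset, remove the line and interpolate on the rest by induction. Then correct the values on the line with a polynomial of degree below $\ell$ in its direction, multiplied by the indicator of its other coordinates. Thus functions on $W|_T$ are spanned by monomials in which some variable of $T$ is not high.

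Applying this repeatedly to the high variables of a monomial shows that monomials with at most $k$ high variables span $\mathbb R^W$. Counting them gives the first inequality.

Choose a basis among these monomials. At most $\sum_C\min\{|C|,\ell\}$ basis elements are not high in variable $i$, where $C$ ranges over the lines in direction $i$. So at least $\sum_C(|C|-\ell)_+$ are high in that variable. Summing over $i$ gives the second inequality. ∎

Now fix a pattern of margin at least $\varepsilon$. Its size is at most $nc$.

If $a=b=1$, then $c=1$ and $E\ge\varepsilon n|\mathcal A\cup\mathcal B|/2$. The second inequality of Lemma 5, with $\ell=1$, gives $n=O(d\log K/\varepsilon)$. The result follows from (2).

Otherwise assume $b\ge2$. The case $a\ge2$ is symmetric. Call a set of $b$ labels *hard* if every question has an answer shared by all but at most $b/c$ of them. By (3), the second member of every block is hard.

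Put $\ell=\lceil b/2\rceil$. Let $k\ge1$ be the largest dimension of an $\ell$-pseudo-cube that lies in both a restriction of $\mathcal F$ and a product of hard sets. If $W$ lies in a restriction of $\mathcal F$ and a product of $m$ hard sets, Lemma 5 gives
$$|W|/b^m\le\Pr\{\operatorname{Bin}(m,1-\ell/b)\le k\}\le2^k(5/6)^m,$$
because $1-\ell/b\ge1/3$. Hence
$$\log_2|W|\le m\log_2b-m/4+k.\tag{9}$$

**Step 1: The dimension $k$ is large.** We measure entropy in bits. Let $V$ be uniform on $\mathcal B$. Let $C_i$ be the label set of the block member $B\ni V$ in direction $i$, or $\bot$ if there is none. Then $\sum_i\Pr\{C_i\ne\bot\}=s\ge\varepsilon n$. Given any other coordinates of $V$ and a value $C_i\ne\bot$, the label $V_i$ is uniform on $C_i$.

For disjoint $U,T\subseteq[n]$, put
$$\Gamma=\sum_{i\in T}H(V_i\mid V_U)-H(V_T\mid V_U).$$
Given $V$, draw $C_i'$ independently for $i\in T$ from the conditional law of $C_i$ given $(V_U,V_i)$. Independence gives $I(V_T;C'_T\mid V_U)\le\sum_{i\in T}I(V_i;C'_i\mid V_U)$, and so
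$$H(V_T\mid V_U,C'_T)\ge\sum_{i\in T}H(V_i\mid V_U,C'_i)-\Gamma.\tag{10}$$

Let $T'=\{i\in T:C'_i\ne\bot\}$, and put
$$H_\bot=\sum_{i\in T}\Pr\{C'_i=\bot\}\,H(V_i\mid V_U,C'_i=\bot).$$
The sum in (10) equals $\mathbb E|T'|\log_2b+H_\bot$. To bound the left side of (10), apply (9) to the conditional support of $V_{T'}$, and use subadditivity for the other coordinates. This gives the upper bound $\mathbb E|T'|(\log_2b-1/4)+k+H_\bot$. Thus
$$k\ge\mathbb E|T'|/4-\Gamma.\tag{11}$$

Let $G=\lceil8\varepsilon^{-1}\log_2K\rceil$ and $g=\lfloor n/G\rfloor$, and suppose $g\ge1$. Order the coordinates uniformly at random. Let $h_j$ be the mean entropy of coordinate $j+1$ given the first $j$ coordinates. This sequence is nonincreasing and lies in $[0,\log_2K]$. Some $0\le j<G$ therefore satisfies $h_{jg}-h_{jg+g-1}\le\varepsilon/8$.

Let $U$ be the first $jg$ coordinates and $T$ the next $g$. Averaged over the ordering, $\Gamma\le g\varepsilon/8$ and $\mathbb E|T'|\ge g\varepsilon$. By (11), $k\ge g\varepsilon/8$. If instead $g=0$, then $n<G$. In both cases,
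$$n=O(k\varepsilon^{-2}\log K).\tag{12}$$

**Step 2: A witness and a pattern.** Let $W$ be a pseudo-cube attaining $k$. On any of its lines, at most $tb/c$ labels leave the majority path of a tree of depth $t$. The tree thus creates at most $1+tb/c$ cells, and the line has $\rho\ge\ell c/b\ge c/2$. Hence $D_{\mathcal Q}\ge kc/2$.

In each line of $W$, choose two disjoint sets of size $\lceil b/4\rceil$. They form a $\max\{1,c/4\}$-confusable block. There are at least $k|W|/b$ lines, so the resulting pattern has both $r$ and $s$ at least $k/4$. Hence $\Delta(1/4)\ge kc/16$. Together with (12), these bounds prove Lemma 4. ∎

### Proof of Theorems 1 and 2

Let $\varepsilon_0$ be a sufficiently small constant multiple of $\log^{-8}(2Kd)$. Then $L\varepsilon\le1/8$ in Lemma 2 whenever $\varepsilon\le\varepsilon_0$. Lemmas 2 and 4, applied at $\varepsilon_0$, show that
$$\bigl(\widetilde O(\min\{\Delta(1/4),D_{\mathcal Q}\}),\ 1/8\bigr)\tag{13}$$
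is locally achievable.

**Upper bounds.** We apply Lemma 3 with $\eta=c_0\varepsilon$, choosing $c_0$ so that the expected risk is at most $\varepsilon/16$. Stop the learner if it exceeds $16$ times its bound on the expected number of questions. By Markov's inequality, it succeeds with probability at least $7/8$.

Applied to (13), this learner asks $\widetilde O(D_{\mathcal Q}/\varepsilon)$ questions. It draws $\widetilde O(d/\varepsilon)$ instances, and $d\le D_{\mathcal Q}$. This proves the upper bound of Theorem 2.

If $\varepsilon>\varepsilon_0$, the same learner asks $\widetilde O(\Delta(1/4)/\varepsilon_0)=\widetilde O(\Delta(\varepsilon))$ questions. If $\varepsilon\le\varepsilon_0$, apply Lemma 3 to $(L\Delta(\varepsilon),L\varepsilon)$ instead. This also gives $\widetilde O(\Delta(\varepsilon))$ questions.

**Lower bounds.** By Lemma 1(a), $(\widetilde O(M(\varepsilon)),5\varepsilon)$ is locally achievable. Lemma 3 turns this into a learner with expected risk at most $\varepsilon/8$ and $\widetilde O(M(\varepsilon))$ expected questions. Lemma 1(a) and (b) then give $\Delta(\varepsilon)=\widetilde O(M(\varepsilon))$.

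Finally, $(O(M(1/40)),1/8)$ is locally achievable, and $M(1/40)\le M(\varepsilon)$. Lemma 1(c) gives the lower bound of Theorem 2. ∎

## Appendix B: Q&A Labeling with One Question per Instance

### Proof of Theorem 3

**Construction.** Put $w=4\log_2D$. In (i), take $k=1$ and $\nu=1$. In (ii), take $k=2\log_2D$ and $\nu=D/8$. Identify the field $\mathbb F$ of order $D^{5k}$ with the set $[D]^k\times(\{0,1\}^w)^k$.

A label consists of a *key* $\alpha\in\{0,1\}^w$ and a field element $(\xi_1,\dots,\xi_k,u_1,\dots,u_k)$. Thus $K=D^{4+5k}$. Define
$$\xi_0=\xi_1,\qquad u_0=\alpha\oplus u_1\oplus\dots\oplus u_k.$$
We call the $\xi_j$ *locks* and the $u_j$ *shares*. The key is the sum of all $k+1$ shares. There are two kinds of questions.

- A *lock question* asks whether $\xi_j=\xi$ and $u_j\in U$, for given $0\le j\le k$, $\xi\in[D]$, and $U\subseteq\{0,1\}^w$.
- A *key question* asks whether the label lies in a given set of labels that all have the same key.

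The instances are the elements of $\mathbb F$ and one further point $x_0$, at which all hypotheses take the same fixed label. The class $\mathcal F_1$ consists of the maps $x\mapsto(\alpha,p(x))$, where $\alpha$ is any key and $p$ is any polynomial of degree below $D$. The class $\mathcal F_0$ is its restriction to $x_0$ and $D$ field elements.

**Dimensions.** On at most $D$ field elements, the values of $p$ are arbitrary. A restriction involving more than $D$ distinct field elements has only singleton lines. This proves the claim about restrictions, and it gives $D_{\mathcal Q}\ge d\ge D$.

Any label can be identified by $kD+(k+1)w$ lock questions. This bounds the cost of a witness involving one field element. If a witness involves at least two, each line has a constant key and can be resolved by $\log_2K$ key questions. At most $D$ directions have positive cost. Hence $D_{\mathcal Q}=O(kD\log D)$.

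**Upper bound for $\mathcal F_0$ when $k=1$.** The learner always predicts correctly at $x_0$. We may therefore assume that the other $D$ points have total probability greater than $\varepsilon$.

First ask whether $\xi_1$ equals a uniformly random value, until the answer is yes at some $x\ne x_0$. This takes at most $D/\varepsilon$ draws in expectation. The point $x$ follows the instance distribution conditioned on avoiding $x_0$. With probability at least $0.99$, its mass is at least $\varepsilon/(100D)$.

On the next $2w$ occurrences of $x$, read the bits of $u_0$ and $u_1$. This reveals $\alpha$ after $O(wD/\varepsilon)$ further draws in expectation.

From then on, key questions identify the label of any point after $\log_2K$ occurrences. Within $O(D\log D/\varepsilon)$ draws, every point of mass at least $\varepsilon/D$ occurs that often with probability at least $0.99$. The other points have total mass at most $\varepsilon$. Markov's inequality for the first two stages completes the bound.

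**Lower bound for $\mathcal F_1$.** Give $x_0$ probability $1-4\varepsilon$, and spread the rest uniformly over $\mathbb F$. Choose $\alpha$ and $p$ uniformly and independently. Put $m_0=D^2/100$, and suppose the learner has budget $m\le m_0/(400\varepsilon)$.

With probability at least $0.98$, at most $m_0$ draws lie in $\mathbb F$ and they are distinct. Fix such draws and the learner's coins. The learner asks at most $m_0$ questions about these draws. In (i) this holds because $\nu=1$, and in (ii) because $m\le m_0$.

We modify the interaction on these draws in two ways. Every key question is answered no. A lock question reveals whether $\xi_j=\xi$ and, if so, reveals all of $u_j$, which determines the original answer. In that case we say the instance is *opened*.

This defines a fixed decision tree. The learner's true run follows it unless a key question names the true key. Call a leaf *typical* if at most $D/2$ instances are opened and no instance has all $k+1$ shares revealed.

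*Independent values.* First suppose that the values $p(x)$ are independent and uniform. A question opens a previously unopened lock with conditional probability at most $1/(D-\nu)\le2/D$. The expected number of opened instances is at most $D/50$, so it exceeds $D/2$ with probability at most $1/25$.

In (i), one question cannot reveal both shares. In (ii), the probability that all locks are opened at some instance is at most
$$m_0\binom\nu k(2/D)^k\le m_04^{-k}=o(1).$$
Typical leaves therefore have total probability at least $0.95$ for large $D$. Any $k$ of the shares are independent, uniform, and independent of the locks. Hence the probability $\pi(l)$ of a typical leaf $l$ does not depend on $\alpha$.

*Polynomial values.* The actual values $p(x)$ are $D$-wise independent. We compare the two cases by truncated inclusion–exclusion, as in Even et al. (1992).

Fix $\alpha$ and a typical leaf. Reaching this leaf imposes one condition on each value $p(x)$. The conditions at the opened instances have the same joint probability in both cases. Given these conditions, the other polynomial values remain uniform and $(D/2)$-wise independent.

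At an unopened instance, the condition fails with probability $\theta_x\le\nu/D\le1/8$, and $\sum_x\theta_x\le m_0/D=D/100$. The Bonferroni bounds of orders $D/2-1$ and $D/2$ are the same in both cases. The probabilities that no condition fails therefore differ by at most
$$\frac{(D/100)^{D/2}}{(D/2)!}\le(e/50)^{D/2}.$$
In the independent case, this probability is $\prod_x(1-\theta_x)\ge e^{-D/50}$. So for every $\alpha$, each typical leaf $l$ has probability at least $(1-o(1))\pi(l)$.

*Conclusion.* At any leaf, at most $m_0$ keys have been named. At most two keys are assigned by the returned classifier to half or more of $\mathbb F$. These keys form an $o(1)$ fraction of all $D^4$ keys.

With probability at least $0.95-o(1)$, the leaf is typical and $\alpha$ is not among these keys. The true run then agrees with the modified run, and the risk exceeds $2\varepsilon$. The overall failure probability exceeds $1/8$, so the learner fails for some target. This proves the lower bounds in (i) and (ii). ∎

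## Appendix C: Which-one-type and Is-in-type Q&A Labeling

### Proof of Corollary 1

An ordinary label answers every question, so $M(\varepsilon)\ge M_{\rm ord}(\varepsilon)$. In a tree of depth $t$, at most $tI$ labels leave the path of negative answers. Thus $\rho(C)\ge(|C|-1)/I$ and $D_{\mathcal Q}\ge\mathrm{BDS}/I$. Theorem 2 completes the lower bound.

For the upper bound, consider a pattern of margin at least $\varepsilon$. Its blocks also form a pattern for ordinary labels, with $c=1$. If $c\le2$, Theorem 1 therefore gives $rc=\widetilde O(M_{\rm ord}(\varepsilon))$.

Suppose $c>2$. If $a<I$, choose a question class set $Q\supseteq A$ that meets $B$ as little as possible. The which-one-type separates every pair in $A\times B$. The is-in-type separates at least half of them, since $|Q\cap B|=(I-K+b)_+\le b/2$. Both contradict $c>2$.

Hence $a\ge I$. A set $Q\subseteq A$ then separates a fraction $I/a$ of the pairs, so $a\ge cI$.

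Apply the second inequality of Lemma 5 to $\mathcal A$ with $\ell=\lfloor a/2\rfloor$. An $\ell$-pseudo-cube has dimension at most $\mathrm{BDS}/\ell$, so
$$Ea/2\le|\mathcal A|\,\mathrm{BDS}/\ell.$$
Since $\ell\ge a/3$, we obtain $rc\le ra/I\le6\,\mathrm{BDS}/I$. Theorem 1 now gives the upper bound.

The last claim follows from the bound on instances in Theorem 1, together with $M_{\rm ord}(\varepsilon)=\widetilde O(d/\varepsilon)$ and $\mathrm{BDS}=O(Kd\log K)$. ∎
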